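# Grokking Against the Oracle: Bayesian Lottery Tickets Expire

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a Transformer give up when it is told where to look? Hidajat, Stoll and An shorten grokking by pulling attention toward the task's dependency graph with a KL penalty of strength $\beta$, and predict a delay of order $1/\beta$. We determine the limits of this intervention when the label depends on token order. With $k$ informative positions, vocabulary size $V$ and a fixed number $H$ of heads, attention within divergence $\varepsilon$ of the oracle requires a readout with Lipschitz constant $\Theta(kV^{1/H}/\sqrt\varepsilon)$ in the worst case. Permutation composition attains this bound, and non-uniform priors do not avoid it. We then prove that a network which fits its training set has too little task gradient to resist the penalty. In an explicit example, gradient flow generalizes in constant time and does so forever if $\beta$ is at most the weight decay. If $\beta$ is larger by a polylogarithmic factor, the network loses the rule at time $\widetilde\Theta(1/\beta)$ while its training accuracy stays perfect.

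## 1 Introduction

In grokking (Power et al., 2022), a network fits its data long before it learns the rule behind them. An intervention that removes this delay is useful both as a tool and as evidence about the cause.

Hidajat, Stoll and An (2026), henceforth HSA, offer such an intervention for one-layer Transformers. Their account has three parts. A **structural condition** $\mathcal B_\gamma$ asks for attention mass at least $\gamma$ on every informative position. A **capacity condition** $\mathcal N$ keeps the MLP norm in a Goldilocks zone. Finally, a **KL penalty** toward the oracle, which is uniform on the informative positions, supplies the structure in time $O(1/\beta)$ and so bypasses the $1/\lambda$ wait imposed by weight decay $\lambda$.

Exactly uniform attention is well known to ignore token order. That fact alone says little about a soft penalty. The MLP might cheaply amplify a small deviation from the oracle, a different prior might preserve order, or a weak penalty might be harmless. We show that each of these possibilities can fail.

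Our contributions are:

1. **The Coupling Theorem** (§4). We find the exact order of the capacity needed at divergence $\varepsilon$. HSA's necessity argument gives $\Omega(k)$. We raise this to $\Omega(kV^{1/H}/\sqrt\varepsilon)$ and show that no task needs more.
2. **The Expiry Theorem** (§5.1). Once $\beta/\lambda$ is large, a bounded-norm solution of an order-sensitive task survives for time $O(1/\beta)$. This is the regime in which the penalty is meant to help. For memorizable data we also remove the norm assumption.
3. **Ungrokking by an Arbitrarily Weak Prior** (§5.2). An end-to-end example shows that the forgetting time $1/\beta$ and the threshold $\beta\approx\lambda$ are sharp up to logarithms.

## 2 Related Works

**Fixed Attention.** Edelman et al. (2022) already give separate attention constructions for symmetric and general sparse functions. Yıldırım (2026) uses the permutation invariance of uniform attention to remove the grokking delay on modular addition. Altabaa et al. (2026) separate uniform from content-dependent attention in width, and Han and Ghoshdastidar (2026) prove risk lower bounds for frozen attention. Closest in spirit, Gong (2026) shows in an $N$-back model that differences in the mean readout must be carried by changes in attention. Our bounds give a tight rate for attention that is only approximately fixed, with arbitrary embeddings and nonlinear readouts.

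**Representation Bottlenecks.** Hahn (2020) bounds the influence of one token under soft attention, and HSA's necessity proof is of this type. Sanford et al. (2023) and Hsu and Xu (2026) prove lower bounds on dimension and precision. We leave both unrestricted and use changes to several tokens whose effects cancel. One step is the classical pigeonhole argument for subset sums.

**Delay and Ungrokking.** Lyu et al. (2024) and Xu et al. (2026) prove delays governed by weight decay. Loss of generalization has been observed after shrinking the dataset (Varma et al., 2023) and after very long unregularized training (Prakash and Martin, 2026). We prove that it can be caused by supervision with the correct dependency graph. The proof borrows the homogeneity identity used by Lyu and Li (2020) and the perceptron argument of Novikoff (1962).

## 3 Preliminaries

### 3.1 Order-Sensitive Tasks

The label of a sequence $s$ depends on a fixed set $\mathcal I^*$ of $k$ positions, which hold tokens from a vocabulary of size $V\ge2$. In our two main tasks, $\mathcal I^*$ consists of equal blocks $\mathcal I_1,\mathcal I_2$.

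- **Permutation composition**, encoded as in HSA's task table. The blocks list two permutations of $V=k/2$ symbols, and the label is their composition.
- **Comparison.** The blocks are base-$V$ numbers, and the label says whether the first is strictly larger.

**Definition 3.1.** A training set $\mathcal S$ is *well spread* if, at any two informative positions, every pair of tokens occurs with at least half its probability under uniformly random inputs.

By a Chernoff bound, $8V^2\log(k^2V^2/\delta)$ random examples of either task are well spread with probability at least $1-\delta$.

### 3.2 Attention, Capacity and Divergence

As in HSA, the query is fixed and the embeddings $e_j(s)=e(s_j)+p_j$ have norm at most 1. Head $h$ is then described by a vector $w^h$:
$$\alpha^h_j(s)\propto\exp\langle w^h,e_j(s)\rangle,\qquad m^h(s)=\sum_j\alpha_j^h(s)\,e_j(s).$$
The logits are $z(s)=F(m(s))$, where $m=(m^1,\dots,m^H)$ and the readout $F$ includes the value maps and the MLP.

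The **capacity** $L$ is the Lipschitz constant of $F$ on $\mathcal K^H$, where $\mathcal K$ is the convex hull of the embeddings. A model **solves** a task if the correct logit exceeds all others by at least 1 on every input. This normalizes the margin in HSA's theorem. For inputs with different labels it implies
$$L\,\|m(s)-m(s')\|\ge1.\tag{1}$$

A **prior** assigns to each head a distribution $\pi^h$ on $\mathcal I^*$ that does not depend on the input. The **oracle** is the uniform prior. The divergence is
$$D(w)=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\sum_h D_{\rm KL}\big(\pi^h\,\|\,\alpha^h(s)\big).$$
It is convex in $w$, since each term is a log-sum-exp plus an affine function.

### 3.3 Optimization

For the dynamics, the embeddings are fixed and
$$F_\theta(m)=Um+W_3\,\mathrm{ReLU}(W_2W_1m).$$
The residual path $U$ is optional, and omitting it gives HSA's architecture. We run gradient flow in $(\theta,w)$ on
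$$J=\mathcal L_{\rm CE}+\beta D+\tfrac\lambda2\big(\|\theta\|^2+\|w\|^2\big),$$
where $\mathcal L_{\rm CE}$ is the training cross-entropy.

Trajectories are absolutely continuous, and $\mathrm{ReLU}'(0)$ may take any value in $[0,1]$. A preactivation has zero derivative almost everywhere on its zero set. Hence the chain rule holds almost everywhere and $J$ is non-increasing.

In §5 we assume that the prior is **realizable**: for every $\delta\in(0,1/e]$, some $w^\circ$ has $D(w^\circ)\le\delta$ and $\|w^\circ\|=O(\log(1/\delta))$. This holds when the token and position embeddings are linearly independent. For length $T$, use logits $\log\pi^h_j$ on the support and $\log(\delta/(TH))$ elsewhere.

## 4 The Coupling Theorem

### 4.1 The Price of Approaching a Prior

**Theorem 4.1 (Coupling Theorem).** There are constants $c,C>0$, depending only on $H$, such that the following hold for $0<\varepsilon\le1$. In (a) and (b) the training set is well spread, and the embeddings, dimension and readout are arbitrary.

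**(a) The oracle.** Every model that solves permutation composition with oracle divergence $D\le\varepsilon$ has
$$L\ge c\,kV^{1/H}/\sqrt\varepsilon .$$

**(b) Other priors.** Take any prior with all $\pi^h_j\le1/2$. Every model that solves comparison with $D\le\varepsilon$ satisfies, for each integer $1\le r<\lfloor k/4\rfloor$,
$$\frac1L\le C\left(\frac{r\sqrt\varepsilon}{kV^{1/H}}+\binom{\lfloor k/4\rfloor}{r}^{-1/H}\right).$$

**(c) Tightness.** There is one attention layer that has oracle divergence at most $\varepsilon$ on every input and satisfies $\mathcal B_{1/(3k)}$. On top of it, every task on $\mathcal I^*$ is solved by a sufficiently wide two-layer ReLU MLP with
$$L\le C\,kV^{1/H}/\sqrt\varepsilon .$$

*Proof sketch.* Small divergence confines most tokens' attention scores to a cube of side $O(\sqrt\varepsilon)$ in $\mathbb R^H$. Two tokens therefore have scores within $O(\sqrt\varepsilon\,V^{-1/H})$. We exchange them between two sets of positions of almost equal total weight. Their contributions to the pooled value cancel, leaving only the small change in attention. For (c), each head encodes one digit of each token in the attention weight of its position. Appendix A gives the proof. ∎

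If $V/\varepsilon\le k^A$ for a fixed $A$ and $k$ is large, taking $r=\lceil H(A+1)\rceil$ in (b) gives $L=\Omega(kV^{1/H}/\sqrt\varepsilon)$. In this range no such prior beats the oracle by more than a constant factor. As $\varepsilon\to0$, taking $r=\lfloor k/8\rfloor$ gives $L=2^{\Omega(k/H)}$ for all of them.

The dependence on $\varepsilon$ extends to every non-symmetric task, such as modular subtraction.

**Proposition 4.2.** Suppose that rearranging the informative tokens can change the label. Suppose also that the differences $e_i(s)-e_j(s)$, $i,j\in\mathcal I^*$, span the same space over $\mathcal S$ as over all inputs. For the oracle prior, every model solving the task has $L^2\min(D,1)\ge c$, where $c>0$ depends on $H$, the data and the embeddings.

Every well-spread set satisfies the spanning condition.

### 4.2 Implications of Coupling

HSA show that generalization bounds the divergence from above. On permutation composition, Theorem 4.1(a) also bounds it from below:
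$$D\ge\min\{1,\;c^2k^2V^{2/H}/L^2\}.$$
The divergence thus has a Goldilocks zone of its own.

In particular, no choice of $\gamma<1/k$ and norm window makes $\mathcal B_\gamma\wedge\mathcal N$ sufficient. Attention close enough to the oracle satisfies $\mathcal B_\gamma$ and fails with every readout in the window. HSA's sufficiency statement is conditional on a max-margin assumption, which therefore cannot hold for this task. Their separation estimate compares inputs that differ at one position, and it does not extend to two.

## 5 Dynamics and KL Forgetting

To keep solving an order-sensitive task, attention must stay away from the prior. The task gradient could hold it there, but HSA's explaining-away effect weakens that gradient. We sharpen their square-root bound to a linear one and then bound its integral.

Let $G\le\mathcal L_{\rm CE}$ be the training average of $1-\hat p_y$, where $\hat p_y$ is the probability assigned to the correct label. Put $\Lambda=\|\theta\|+\|\theta\|^3\ge L$ and $f=\|\nabla_w\mathcal L_{\rm CE}\|$.

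**Lemma 5.1 (Explaining-Away Budget).** We always have $f\le2\Lambda G$. If $\|\theta\|\le R$ and all training margins are at least 1 throughout $[0,t]$, then, with $K_0=2R^2(R+R^3)$,
$$\int_0^tf\le K_0(1+\lambda t),\qquad\int_0^te^{-\lambda(t-t')}f(t')\,dt'\le K_0 .$$

The task can thus exert an average force of order $\lambda+1/t$, against a force of order $\beta$ from the prior.

### 5.1 The Lifetime of a Generalizing Solution

**Theorem 5.2 (Expiry Theorem).** Let $\varepsilon>0$ and $D(w^\circ)\le\varepsilon/2$. Suppose that throughout $[t_0,t_0+\Delta]$ all training margins are at least 1, $\|\theta\|\le R$ and $D\ge\varepsilon$. Then
$$\beta\varepsilon\Delta\le2K^2(1+\lambda\Delta),\qquad K=\|w(t_0)\|+2\|w^\circ\|+K_0 .$$
In particular, if $\beta>4K^2\lambda/\varepsilon$, then $\Delta\le4K^2/(\beta\varepsilon)$.

In the settings of Theorem 4.1(a) and Proposition 4.2, solving the task with $\|\theta\|\le R$ forces $D\ge\varepsilon(R)>0$. So when $\beta/\lambda$ is large, a solution must either stop solving the task or leave the norm ball within time $O(1/\beta)$. This holds in HSA's architecture at any width.

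A network might escape by growing its norm. The next theorem closes this route when the data can be memorized.

**Theorem 5.3 (Forgetting Without a Norm Assumption).** Let $0<\beta\le1$ and $0\le\lambda\le1/e$. The constant $C$ may depend on the data, prior, model and initialization, but not on $\beta,\lambda,t$.

**(a) Minimizers.** Suppose some $F_\theta$ fits the training set with positive margin when each $\alpha^h$ is replaced by $\pi^h$. For all small $\lambda>0$, every parameter with $J\le2\inf J$ satisfies
$$L^2D\le C(\lambda/\beta)\log^8(1/\lambda).$$

**(b) Trajectories.** Suppose the residual path is present, and one linear classifier recovers the label with margin 1 from each single embedding $e_j(s)$ of each training sequence. From every initialization, for $t\ge e$ and $\tau=\min(t,1/\lambda)$,
$$\mathcal L_{\rm CE}+\beta D\le\frac{C\log^8\tau}{\tau},\qquad L\le C\log^3\tau .$$

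*Proof sketch.* For (a), a memorizing solution has objective $O(\lambda\log^2(1/\lambda))$, which bounds both the norm and the divergence of any near-minimizer. For (b), the training set remains linearly separable however attention moves. A perceptron argument then keeps the norm logarithmic and the gradient budget polylogarithmic. Appendix B proves Lemma 5.1 and both theorems. ∎

When (a) and Proposition 4.2 both apply, no near-minimizer solves the task once $\beta\ge C'\lambda\log^8(1/\lambda)$. For example, take comparison with fixed $V$, large $k$, linearly independent embeddings and a wide MLP. With high probability, a random sample of size a large multiple of $\log k$ is well spread and has pairwise distinct token counts, so both results apply.

### 5.2 Ungrokking via Prior Injection

We now exhibit a network that learns a rule and loses it because of the prior. There is one head, attending to two informative positions, and the prior is the oracle $(\frac12,\frac12)$.

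The tokens are $a_1,\dots,a_n,b_1,\dots,b_n$, with $n$ even. The inputs are all $(a_i,b_j)$, labelled $+1$, and all $(b_j,a_i)$, labelled $-1$. The training set contains each pair $\{a_i,b_i\}$ once, in the order with label $y_i=(-1)^i$. For orthonormal vectors $u,v,\xi_{a_i},\xi_{b_i}$, set
$$e(a_i)=\frac u2+\frac{\xi_{a_i}}{\sqrt2},\qquad e(b_i)=-\frac u2+\frac{\xi_{b_i}}{\sqrt2},\qquad p_1=-p_2=\frac v2 .$$
We fix the second logit at zero, so that $z$ is a scalar. This changes none of the preceding proofs. Initialize $w=0$, $U=u$ and $W_1=W_2=W_3=0$. Every initial logit is then zero.

**Theorem 5.4 (Ungrokking).** There are absolute constants $n,t_0,c,C>0$ such that the following hold whenever $\beta,\lambda\ge0$ and $\beta+\lambda\le c$.

**(a) Learning.** The model solves the task at all times $t_0\le t\le1/(\beta+\lambda)$.

**(b) Retention.** If $\beta\le\lambda$, it solves the task at all times $t\ge t_0$.

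**(c) Forgetting.** If $\beta>0$ and $\min(t,1/\lambda)\ge C\beta^{-1}\log^{14}(1/\beta)$, then:

- every training sequence is classified correctly and its reversal incorrectly;
- the mean cross-entropy over all inputs is at least $\log2-0.01$;
- at least a quarter of all inputs are misclassified.

The first two conclusions of (c) hold for every initialization of $\theta$, with $C$ depending on it.

*Proof sketch.* Symmetry reduces the flow to three variables. Components shared across examples grow about $n$ times faster than token-specific ones, so the rule is learned first. The prior needs time $1/\beta$ to flatten attention. Once it does, Theorem 5.3(b) forces a sequence and its reversal to receive almost the same logit. See Appendix C. ∎

Without weight decay, the network generalizes forever at $\beta=0$ and eventually fails for every small $\beta>0$.

## 6 Discussion

When does a routing prior help? With additive positional embeddings, the attention weights of one layer both select tokens and record their order. An input-independent prior assists with selection and works against the record. In our example, the $1/\beta$ time scale that HSA derive for reaching the oracle is the time at which the rule is lost.

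The construction in Theorem 4.1(c) suggests a repair. At $\varepsilon=1$ it defines a token-dependent target that needs no task knowledge beyond $\mathcal I^*$ and supports every task at capacity $O(kV^{1/H})$.

**Limitations and Future Work.** Our obstruction does not apply to symmetric tasks such as modular addition. The capacity bounds concern one layer, per-head penalties and a margin on every input. The dynamical results concern gradient flow and have large constants, so they do not contradict HSA's finite-time AdamW experiments. The learning phase of Theorem 5.4 uses only the linear path. Proving it for a randomly initialized MLP, and removing the residual path from Theorem 5.3(b), remain open.

## A Proof of the Coupling Theorem

Write the attention logits as $x^h(s_j)+q^h_j$, where $x^h(a)=\langle w^h,e(a)\rangle$ and $q_j^h=\langle w^h,p_j\rangle$. Thus $x(a),q_j\in\mathbb R^H$. We drop $h$ when treating one head. Constants may change from line to line.

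Since $\log\cosh t\ge c\min(t^2,|t|)$, a bound $\log\cosh t\le C\varepsilon$ with $\varepsilon\le1$ gives $|t|\le C'\sqrt\varepsilon$.

### A.1 Small Divergence Clusters the Scores

**Lemma A.1.** For any disjoint pairs $(i,j)$ in the support of $\pi$, with $v_j=\log(\alpha_j/\pi_j)$,
$$D_{\rm KL}(\pi\|\alpha)\ge2\sum_{(i,j)}\min(\pi_i,\pi_j)\log\cosh\frac{v_i-v_j}2 .$$

*Proof.* Let $\psi(v)=e^v-1-v\ge0$. Summing over the support gives $\sum_j\pi_j\psi(v_j)\le D_{\rm KL}(\pi\|\alpha)$. Now use $\min_t[\psi(t+d)+\psi(t-d)]=2\log\cosh d$ on each pair. ∎

**Lemma A.2.** In (a) and (b), some $\bar x\in\mathbb R^H$ has $\operatorname{avg}_a\|x(a)-\bar x\|_\infty\le C\sqrt\varepsilon$. In (a), some $\bar q$ also has $\operatorname{avg}_{i\in\mathcal I_1}\|q_i-\bar q\|_\infty\le C\sqrt\varepsilon$.

*Proof.* Fix a head. Put $\mu=\min_t\operatorname{avg}_a|x(a)-t|$ and $c_{ij}=q_i-q_j-\log(\pi_i/\pi_j)$. For independent uniform tokens $a,a'$,
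$$\mathbb E\,|c_{ij}+x(a)-x(a')|\ge\max(\mu,|c_{ij}|),$$
by conditioning on $a'$ and by Jensen's inequality respectively.

Take disjoint pairs of positions such that the two tokens in each pair are independent and uniform under random inputs. Lemma A.1, Definition 3.1 and Jensen's inequality give
$$\varepsilon\ge\sum_{(i,j)}\min(\pi_i,\pi_j)\log\cosh\frac{\max(\mu,|c_{ij}|)}2.\tag{2}$$

In (b), sort the support by decreasing mass and pair consecutive positions. The weights in (2) sum to at least $(1-\max_j\pi_j)/2\ge1/4$. In (a), match $\mathcal I_1$ with $\mathcal I_2$, so that they sum to $1/2$. Either way $\mu\le C\sqrt\varepsilon$.

In (a) we also have $c_{ij}=q_i-q_j$. Averaging (2) over all matchings and applying Jensen's inequality gives $\operatorname{avg}_{i\in\mathcal I_1,j\in\mathcal I_2}|q_i-q_j|\le C\sqrt\varepsilon$. Take the best $q_j$ as the center. Summing over heads finishes the proof. ∎

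**Lemma A.3.** Among $\nu\ge2$ points in a cube of side $\sigma$ in $\mathbb R^H$, two are within $2\sigma\nu^{-1/H}$ in $\ell_\infty$. If $\nu\ge2$ points have average $\ell_\infty$ distance at most $\mu$ from a center, then two are within $4\mu$ of the center and within $C\mu\nu^{-1/H}$ of each other.

*Proof.* Let $\delta\le\sigma$ be the least distance. Open cubes of side $\delta$ around the points are disjoint and lie in a cube of side $2\sigma$, so $\nu\delta^H\le(2\sigma)^H$. For the second claim, Markov's inequality puts at least $\lceil3\nu/4\rceil\ge2$ points within $4\mu$ of the center. Apply the first claim to them. ∎

### A.2 Exchanging Two Tokens

For one head, let $Z(s)$ be the softmax denominator, $B(A)=\sum_{j\in A}e^{q_j}$ and $\alpha_A=\sum_{j\in A}\alpha_j(s)$.

**Lemma A.4.** Let $s$ have token $a$ on $A$ and token $b$ on a disjoint set $A'$. Let $s'$ have $b$ on $A$ and $a$ on $A'$, and agree with $s$ elsewhere. If $|x(a)-x(b)|\le\eta$, then
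$$\|m(s)-m(s')\|\le4(e^\eta-1)\,\alpha_{A\cup A'}+\frac{2e^{x(a)}\,|B(A)-B(A')|}{Z(s)} .$$

*Proof.* We have
$$m(s)-m(s')=(\alpha_A-\alpha_{A'})\big(e(a)-e(b)\big)+\sum_j\big(\alpha_j(s)-\alpha_j(s')\big)e_j(s').$$
For the first term, $\|e(a)-e(b)\|\le2$ and
$$|\alpha_A-\alpha_{A'}|\le e^{x(a)}|B(A)-B(A')|/Z(s)+(e^\eta-1)\alpha_{A'}.$$
For the second, the unnormalized weights change by at most $(e^\eta-1)\alpha_{A\cup A'}Z(s)$ in $\ell_1$. Hence $\|\alpha(s)-\alpha(s')\|_1\le2(e^\eta-1)\alpha_{A\cup A'}$. ∎

### A.3 The Lower Bounds

Set $\eta=C\sqrt\varepsilon\,V^{-1/H}$. Lemmas A.2 and A.3 give distinct tokens $a,b$ whose scores are within $\eta$ of each other and within $C$ of $\bar x$. Since $\eta\le C$, we have $e^\eta-1\le C\eta$.

**Part (a).** The same lemmas give distinct $i,i'\in\mathcal I_1$ whose scores are within $\eta$ of each other and within $C$ of $\bar q$. Take any input with $s_i=a$ and $s_{i'}=b$. Exchanging these tokens changes the first permutation, and hence the label.

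The first block contains every token once, so Jensen's inequality gives $Z(s)\ge cVe^{\bar x+\bar q}$ in each head. Therefore $\alpha_i,\alpha_{i'}\le C/V$. The last term of Lemma A.4 equals $2\alpha_i|1-e^{q_{i'}-q_i}|\le C\eta/V$. Thus $\|m(s)-m(s')\|\le C\eta/V$. Since $V=k/2$, inequality (1) proves the claim.

**Part (b).** Shift each head's position scores by a constant so that $B^h(\mathcal I_1)=1$. At least $k/4$ positions of $\mathcal I_1$ have $\sum_he^{q^h_j}\le4H/k$. Fix $\lfloor k/4\rfloor$ of them.

They have $\nu=\binom{\lfloor k/4\rfloor}r\ge2$ subsets $E$ of size $r$, each giving a point $(B^h(E))_h\in[0,1]^H$. By Lemma A.3, two distinct subsets $E,E'$ give points within $2\nu^{-1/H}$.

Let $u_E$ be the block with $b$ on $E$ and $a$ elsewhere. Name the sets so that $u_E<u_{E'}$ as numbers. Then $s=(u_E,u_E)$ and $s'=(u_{E'},u_E)$ have different labels.

Apply Lemma A.4 with $A=E'\setminus E$ and $A'=E\setminus E'$. In each head $Z(s)\ge e^{x(a)-\eta}$, so $\alpha_{A\cup A'}\le Cr/k$. This gives
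$$\|m(s)-m(s')\|\le C\big(r\eta/k+\nu^{-1/H}\big),$$
and (1) proves the claim. ∎

### A.4 The Matching Construction

Take all token and position embeddings mutually orthogonal, of length $1/\sqrt2$. Let $Q=\lceil V^{1/H}\rceil$ and $\sigma=\sqrt{\varepsilon/H}$. Let $d_h(a)$ be the $h$-th base-$Q$ digit of $a\in\{0,\dots,V-1\}$. Set $x^h(a)=\sigma d_h(a)/Q$, and set $q_j^h=0$ on $\mathcal I^*$. For now, give all other positions score $-\infty$.

Each informative position has attention at least $1/(ek)$. By Hoeffding's lemma, each head has divergence at most $\sigma^2/8$.

Suppose $s,s'$ differ on $\mathcal I^*$, and choose a head in which their digit strings differ. There are two cases.

- The difference $d_h(s_j)-d_h(s'_j)$ is not constant in $j$. Then $\log(\alpha_j(s)/\alpha_j(s'))$ takes two values at least $\sigma/Q$ apart, so one has modulus at least $\sigma/(2Q)$. The coefficient of the corresponding $p_j$ in $m^h$ changes by at least $\sigma/(2ekQ)$.
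- The difference is a nonzero constant. Then the smallest digit present occurs in only one string, so some token $a$ occurs in only one string. The coefficient of $e(a)$ changes by at least $1/(ek)$.

Since $2\sqrt2\,e<8$, in both cases $\|m(s)-m(s')\|>\rho:=\sigma/(8kQ)$. This inequality, the divergence bound $\varepsilon$ and the condition $\mathcal B_{1/(3k)}$ all hold strictly. They therefore persist when $-\infty$ is replaced by a sufficiently negative number.

Let $\mathcal M_y$ be the set of representations with label $y$, and put
$$F_y(m)=2\max\{0,\;1-2\operatorname{dist}(m,\mathcal M_y)/\rho\}.$$
This readout has margin 2. At most one coordinate is nonzero at any point, so it is $(4\sqrt2/\rho)$-Lipschitz.

To obtain a ReLU network, mollify $F$ and approximate the result in $C^1$, on a ball containing $\mathcal K^H$, by a polynomial map. Write each coordinate as a sum of univariate polynomials of linear forms, and replace these by fine piecewise-linear interpolants. Each step changes the values, and increases the Lipschitz constant, by arbitrarily little. Biases are unnecessary because $\langle m^1,2\sum_jp_j\rangle=1$ on $\mathcal K^H$. ∎

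### A.5 Proof of Proposition 4.2

If $D\ge1$, use (1) and $\|m(s)-m(s')\|\le2\sqrt H$.

Otherwise, Lemma A.1 for one pair and one training sequence gives $|\langle w^h,e_i(s)-e_j(s)\rangle|\le C\sqrt D$, where $C$ now depends on the data. The spanning condition extends this bound to every input. Replacing the informative logits by their mean therefore moves $m(s)$ by at most $C\sqrt D$.

After this replacement, the representation is invariant under rearranging the informative tokens, because $\sum_{j\in\mathcal I^*}e_j(s)$ and the mean logit are. Apply (1) to two rearrangements with different labels. ∎

## B Proofs of Expiry and Forgetting

### B.1 Proof of Lemma 5.1

The Jacobian $\partial m^h/\partial w^h$ is the covariance of the embeddings under $\alpha^h$, so its norm is at most 1. The Jacobian of $F_\theta$ has norm at most $\Lambda$. The gradient of the loss in $z$ has norm at most $2(1-\hat p_y)$. Hence $f\le2\Lambda G$.

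Define
$$N=\|U\|_F^2+\tfrac13\sum_{i=1}^3\|W_i\|_F^2,\qquad M=\operatorname{avg}_{\mathcal S}\sum_{y'\ne y}\hat p_{y'}(z_y-z_{y'}).$$
Then $N\le\|\theta\|^2\le3N$. The residual path is linear in $U$, and the MLP is 1-homogeneous in each $W_i$. Euler's identity gives
$$\dot N=2M-2\lambda N.\tag{3}$$
If all margins are at least 1, then $G\le M=\dot N/2+\lambda N$. Integrating gives $\int_0^tG\le R^2(1/2+\lambda t)$. Integrating by parts gives
$$\int_0^te^{-\lambda(t-t')}G\,dt'\le\frac{N(t)}2+\frac\lambda2\int_0^te^{-\lambda(t-t')}N\,dt'\le R^2.$$
Multiply both bounds by $2(R+R^3)$. ∎

### B.2 Proof of Theorem 5.2

Let $\rho=\|w-w^\circ\|$, which is positive because $D(w)>D(w^\circ)$. Convexity gives $\langle\nabla D(w),w-w^\circ\rangle\ge\varepsilon/2$, so
$$\dot\rho\le f+\lambda\|w^\circ\|-\lambda\rho-\frac{\beta\varepsilon}{2\rho}.$$
Drop the last term and apply the second integral bound of Lemma 5.1. This gives $\rho\le\rho(t_0)+\|w^\circ\|+K_0\le K$.

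Now keep the last term, drop $-\lambda\rho$, and integrate:
$$\frac{\beta\varepsilon\Delta}{2K}\le\rho(t_0)+K_0(1+\lambda\Delta)+\lambda\|w^\circ\|\Delta\le K(1+\lambda\Delta).\qquad∎$$

### B.3 Proof of Theorem 5.3

**Part (a).** Choose $w^\circ$ by realizability with $\delta=\lambda$. By Pinsker's inequality, its attention on the training set tends to the prior as $\lambda\to0$. The given readout therefore keeps at least half its margin for small $\lambda$.

Scale $U$ and $W_3$ by $C\log(1/\lambda)$ to make $\mathcal L_{\rm CE}\le\lambda$. This shows that $\inf J\le C\lambda\log^2(1/\lambda)$. Any parameter with $J\le2\inf J$ then has
$$\|\theta\|\le C\log(1/\lambda),\qquad D\le C(\lambda/\beta)\log^2(1/\lambda).$$
The claim follows from $L\le\Lambda$.

**Part (b).** Fix $t$, put $\Gamma=\log\tau\ge1$, and define
$$I(t')=\int_0^{t'}e^{-\lambda(t'-r)}G(r)\,dr.$$
All bounds below hold on $[0,t]$, where the exponential kernel has total mass at most $\tau$.

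*The readout.* Let $U^*$ apply the assumed classifier to the first head. Since $m^1$ is a convex combination of embeddings, $U^*$ has training margin at least 1 for every $w$. Hence
$$\tfrac d{dt}\langle U,U^*\rangle\ge G-\lambda\langle U,U^*\rangle,$$
which gives $I\le C(1+\sqrt N)$.

For $d=z_y-z_{y'}$ we have $\hat p_{y'}\le e^{-d}$, and so $\hat p_{y'}d\le\Gamma\hat p_{y'}+e^{-\Gamma}$. Thus $M\le\Gamma G+C/\tau$. By (3), $\dot N\le2\Gamma G+C/\tau-\lambda N$, which gives $N\le C+2\Gamma I$. Combining the two estimates,
$$N\le C\Gamma^2,\qquad I\le C\Gamma,\qquad L\le\Lambda\le C\Gamma^3.$$

*The attention.* Choose $w^\circ$ with $\delta=1/\tau$, and let $\rho=(1+\|w-w^\circ\|^2)^{1/2}$. Convexity, $\beta\le1$ and $\lambda\le1/\tau$ give
$$\dot\rho\le C\Gamma^3G+C\Gamma/\tau-\lambda\rho-\beta D/\rho.\tag{4}$$
Dropping the last term yields $\rho\le C\Gamma^4$. On the window $[t-\tau,t]$ we have $\int G\le eI(t)\le C\Gamma$. Integrating (4) over this window gives $\beta\int D\le C\Gamma^8$.

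*The objective.* Each example's loss $\ell$ satisfies $\ell\le C\Gamma^3$ and $\ell\le(1+\ell)(1-e^{-\ell})$. Hence $\mathcal L_{\rm CE}\le C\Gamma^3G$, whose integral over the window is at most $C\Gamma^4$. The weight-decay term integrates to at most $C\lambda\tau\Gamma^8\le C\Gamma^8$. Since $J$ is non-increasing,
$$\tau J(t)\le\int_{t-\tau}^tJ\le C\Gamma^8.\qquad∎$$

## C Proof of the Ungrokking Theorem

Write $\mu=\beta+\lambda\le1/e$ and take $n\ge4$. The constants in C.1–C.3 do not depend on $n$. We fix $n$ large and take $\mu$ small.

### C.1 Reduction to Three Variables

The MLP gradient has norm $O(\|W\|^2)$, so the MLP weights stay at zero. The remaining flow is smooth and has a unique solution.

For an input, let $r=(e_1-e_2)/2$ and $\zeta=(e_1+e_2)/2$. Its representation is $m=\zeta+\tanh(\langle w,r\rangle)\,r$, and its divergence is $\log\cosh\langle w,r\rangle$. The vectors $d_y=(v+yu)/2$, $y=\pm1$, are orthogonal. Training example $i$ has
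$$r_i=d_{y_i}+y_i\frac{\xi_{a_i}-\xi_{b_i}}{\sqrt8},\qquad\zeta_i=\frac{\xi_{a_i}+\xi_{b_i}}{\sqrt8}.$$
Let $\kappa=\frac14+\frac1{4n}$. Direct substitution shows that the solution has the form
$$w=\frac\omega\kappa\operatorname{avg}_ir_i,\qquad U=e^{-\lambda t}u+P\operatorname{avg}_iy_ir_i+I\operatorname{avg}_iy_i\zeta_i .$$
Every training margin equals $\phi=X\tanh\omega+I/(4n)$, where $X=\kappa P+e^{-\lambda t}/2$. With $g=1/(1+e^\phi)$, the variables start at zero and obey
$$\dot P=g\tanh\omega-\lambda P,\qquad\dot I=g-\lambda I,\qquad\dot\omega=\kappa\big(gX\operatorname{sech}^2\omega-\beta\tanh\omega\big)-\lambda\omega .$$
These equations preserve $\omega\ge0$ and $0\le P\le I$.

The quantity $Y=\sinh^2\omega-X^2$ starts negative and satisfies $\dot Y\le-2\lambda Y$. Hence $\omega\le X\le1+I$, and
$$J\le\log(1+e^{-\phi})+C\mu(1+I)^2.\tag{5}$$

Now take any input, with label $y$. Each $\xi$-coordinate of $w$ has modulus $\omega/(\sqrt8\kappa n)$, so
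$$\langle w,r\rangle\ge\frac{n-1}{n+1}\,\omega\ge\frac\omega2.$$
Also $y\langle U,d_y\rangle=e^{-\lambda t}/2+P/4\ge X/2$. Each $\xi$-coordinate of $U$ has modulus at most $2I/(\sqrt8n)$, and the $\xi$-part of $m$ has $\ell_1$ norm $1/\sqrt2$. Using $\tanh(\omega/2)\ge\frac12\tanh\omega$, every input satisfies
$$yz\ge\frac{X\tanh\omega}4-\frac I{2n}\ge\frac\phi4-\frac In.\tag{6}$$

### C.2 Learning

On $[0,1]$ we have $I\le1$, $1/(2e)\le X\le1$, $\omega\le1$ and $\phi\le2$. There $\dot\omega\ge c-\omega$, so $\omega(1)\ge c_1>0$. Since $\dot\omega\ge-\mu\omega$ always, $\omega\ge c_1/e$ on $[1,1/\mu]$.

Put $\vartheta=\tanh(c_1/e)$. Comparing the equations for $P$ and $I$ gives $P\ge\vartheta(I-1)$ on $[0,1/\mu]$. With $c_2=\vartheta^2/4$, it follows that
$$\phi\ge c_2(I-1)\quad\text{on }[0,1/\mu].\tag{7}$$
For large $n$, (6) and (7) give $yz\ge\phi/8-1/4$ on this interval. It remains to show that $\phi\ge10$.

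If $\phi<11$ throughout $[0,t_0]$, where $t_0\le1/\mu$, then $I(t_0)\ge t_0/(e(1+e^{11}))$. This contradicts (7) when $t_0$ is a large enough constant. So $\phi=11$ at some time no later than $t_0$. At that time $I\le t_0$, and (5) gives $J\le\log(1+e^{-10})$ for small $\mu$. Monotonicity of $J$ keeps $\phi\ge10$ from then on. This proves (a).

### C.3 Retention

If $\lambda=\beta=0$, part (a) covers all $t\ge t_0$. Otherwise $\lambda\le\mu\le2\lambda$.

By (7), $\dot I\le e^{-c_2(I-1)}$ on $[0,1/\mu]$, so $I\le C\log(1/\lambda)$ there. Since $\int_0^{1/\mu}g\le eI(1/\mu)$, at some time in this interval $g\le C\lambda\log(1/\lambda)$. As $\log(1+e^{-\phi})\le2g$, inequality (5) gives $J\le C\lambda\log^2(1/\lambda)$ from that time on.

For small $\lambda$ and all $t\ge1/\mu$, it follows that
$$\phi\ge\tfrac12\log(1/\lambda),\qquad\|U\|\le C\log(1/\lambda).$$
The last term of $U$ is orthogonal to the others and has norm $I/(2\sqrt n)$. For large $n$ this gives $I/n\le\frac1{16}\log(1/\lambda)$. By (6), every input has margin at least $\frac1{16}\log(1/\lambda)\ge1$. Together with (a), this proves (b).

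### C.4 Forgetting

Now fix $n$ and allow any initial $\theta$, keeping $w(0)=0$. Theorem 5.3(b) applies with $w^\circ=0$ and $U^*=\sqrt2\sum_iy_i(\xi_{a_i}+\xi_{b_i})$.

For any readout, $\dot w+\lambda w$ lies in the span of the $r_i$, so $w$ stays in that span. Since $D=\operatorname{avg}_i\log\cosh\langle w,r_i\rangle$, we have $\|w\|\le C\sqrt D$ whenever $D\le1$.

Let $\tau\ge C'\beta^{-1}\log^{14}(1/\beta)$ with $C'$ large. Theorem 5.3(b) then gives $D\le1$, training margins at least 1, and
$$L\|w\|\le\frac{C\log^7\tau}{\sqrt{\beta\tau}}\le0.01 .$$
Every input has $\|m-\zeta\|\le\|w\|$, so its logit is within $0.01$ of $F_\theta(\zeta)$.

Reversal preserves $\zeta$ and flips the label. Hence every reversed training sequence is misclassified. Moreover, the margins of any input and its reversal average to at most $0.01$. By convexity, their mean loss is at least $\log(1+e^{-0.01})\ge\log2-0.01$.

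Finally, return to the stated initialization. The pair $\{a_i,b_j\}$ has
$$F_\theta(\zeta)=(y_i+y_j)\,I/(8n).$$
Taking $j=i$ shows that $I/(4n)\ge0.99$. So whenever $y_i=y_j$, both orders of the pair receive the same sign, and one of them is wrong. This happens for half of all pairs, which accounts for a quarter of all inputs. ∎
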